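\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Regularized Maximal Volume Matrix Cross Approximation with Chebyshev Error of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the entries of a matrix can be approximated using $r$ of its rows and $r$ of its columns. For the maximal volume cross approximation, de Hoog and Hegland, and Allen, Lai and Shen, bounded the error by $(r+1)\sigma_{r+1}/\sqrt{\Lambda}$, where $\Lambda=\sum_{k=1}^{r+1}\sigma_{r+1}^2/\sigma_k^2$. We improve this bound in two ways by choosing rows and columns of maximal regularized volume and changing the core matrix. First, a regularized inverse of the intersection replaces $\sqrt\Lambda$ by $\Lambda$. Second, a core computed from the whole matrix replaces the factor $r+1$ by $2\sqrt r$. For every $r$ and all prescribed $\sigma_1,\dots,\sigma_{r+1}$, the second bound is optimal within a factor $4$ among all choices of rows, columns and core. It extends to rank $r$ approximation from $p$ rows and $q$ columns, where it improves the bound of Osinsky and Zamarashkin. Finally, a greedy exchange algorithm finds suitable rows and columns in polynomial time.
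\end{abstract}

\section{Introduction}

The truncated singular value decomposition (SVD) gives the best low rank approximation of a matrix in the spectral norm. Its factors, however, inherit neither the sparsity nor the integrality of the data. In image compression and in the selection of sample points for least squares fitting, one therefore prefers approximations built from actual rows and columns, with a guarantee for each entry. See \cite{ALS} for both applications.

Let us fix the notation. Let $A\in\F^{m\times n}$, where $\F=\mathbb R$ or $\mathbb C$, have singular values $\sigma_1\ge\sigma_2\ge\cdots$. For a row set $I$ and a column set $J$, write $R=A_{I,:}$ and $C=A_{:,J}$. A product
\[
CGR\approx A
\]
is called a cross, pseudo-skeleton or CUR approximation with \emph{core} $G$ (cf.\ \cite{GTZ97}). The classic choice is $G=A_{I,J}^{-1}$. We measure the error in the Chebyshev norm $\|E\|_C=\max_{i,j}|E_{ij}|$. The volume of a square matrix is the modulus of its determinant.

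Throughout, $1\le r<\min\{m,n\}$. We assume $\sigma_{r+1}>0$, since otherwise $r$ rows and columns reproduce $A$ exactly, and we put
\[
\Lambda=1+\sum_{k=1}^{r}\frac{\sigma_{r+1}^2}{\sigma_k^2}\in(1,r+1].
\]
Goreinov and Tyrtyshnikov \cite{GT01} showed that a submatrix of maximal volume gives an error of at most $(r+1)\sigma_{r+1}$. Our starting point is the following refinement. It is due to de Hoog and Hegland, and with a simpler proof it is the main theorem of Allen, Lai and Shen.

\begin{theorem}[cf.\ \cite{HH23,ALS}]\label{known}
If $A_{I,J}$ has the largest volume of all $r\times r$ submatrices of $A$, then
\begin{equation}\label{old}
\|A-CA_{I,J}^{-1}R\|_C\le\frac{(r+1)\,\sigma_{r+1}}{\sqrt\Lambda}.
\end{equation}
\end{theorem}

There are several related estimates. Larger crosses are treated in \cite{OZ18,HH23}, and we recall these results in the next section. Gilles \cite{G26} bounds the smallest residual of Gaussian elimination with complete pivoting by the geometric mean of the leading singular values. Ullrich \cite{U26} proves analogues of (\ref{old}) for Hilbert numbers, a different benchmark which we do not pursue. To our knowledge, for $r$ rows and columns of a general matrix, the published singular value estimates all carry a factor of order at least $r$ when the singular values decay exponentially.

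In this paper we construct two approximations, each from $r$ rows and $r$ columns, which satisfy
\[
\|A-CGR\|_C\le\frac{(r+1)\,\sigma_{r+1}}{\Lambda}
\qquad\text{and}\qquad
\|A-CGR\|_C<\frac{2\sqrt r\,\sigma_{r+1}}{\sqrt\Lambda},
\]
respectively. Both estimates are strictly stronger than (\ref{old}) for every $A$ and every $r$. In the first, the core is an explicit function of $A_{I,J}$ and one scalar, so the approximation takes one more number to store than the classic one. In the second, the core is computed from all of $A$ and takes $r^2$ more numbers. We also prove a lower bound which matches the second estimate within a factor $4$ for every list of singular values $\sigma_1,\dots,\sigma_{r+1}$.

We change both the selection rule and the core, and the new approximations in general do not interpolate $A$ on the cross. Both changes are needed. Section~\ref{classic} shows that (\ref{old}) is essentially sharp if either the core $A_{I,J}^{-1}$ or the maximal volume submatrix is kept.

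\section{Improved error bounds}

We first recall what is known when $\#(I)=p$ and $\#(J)=q$, where $r\le p<m$ and $r\le q<n$.

\begin{theorem}[cf.\ \cite{OZ18,HH23}]\label{knownrect}
Let $A_{I,J}$ maximize the product of the $r$ largest singular values among all $p\times q$ submatrices. Let $G$ be the pseudoinverse of its best rank $r$ approximation. Then
\begin{equation}\label{OZ}
\|A-CGR\|_C\le\sqrt{\frac{p+1}{p+1-r}\cdot\frac{q+1}{q+1-r}}\;\sigma_{r+1}.
\end{equation}
If $p=r$, the first fraction may be replaced by $(r+1)/\Lambda$.
\end{theorem}

We shall select $I$ and $J$ separately, each from a regularized Gram matrix. Only local maximality of the volume is needed.

\begin{definition}
Let $K$ be positive definite and $\gamma\ge1$. An index set $J$ is \emph{$\gamma$-dominant} for $K$ if $\det K_{J',J'}\le\gamma\det K_{J,J}$ whenever $J'$ is obtained from $J$ by exchanging one index. For $\gamma=1$ we call $J$ \emph{dominant}.
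\end{definition}

Dominant sets of each size exist, since one may maximize $\det K_{J,J}$. Our first result uses the Tikhonov regularized inverse of $A_{I,J}$ as the core.

\begin{theorem}\label{tik}
Let $\lambda>0$ and $\#(I)=\#(J)=r$. Suppose that $I$ is dominant for $AA^*+\lambda^2\Id$ and $J$ is dominant for $A^*A+\lambda^2\Id$. Put $G_\lambda=(A_{I,J}^*A_{I,J}+\lambda^2\Id)^{-1}A_{I,J}^*$. Then
\begin{equation}\label{new1}
\|A-CG_\lambda R\|_C\le\beta(\lambda):=(r+1)\Big(\sum_{k=1}^{r+1}\frac{2\lambda}{\lambda^2+\sigma_k^2}\Big)^{-1}.
\end{equation}
In particular, for $\lambda=\sigma_{r+1}$ the error is at most $(r+1)\sigma_{r+1}/\Lambda$.
\end{theorem}

The gain over (\ref{old}) is at least $\sqrt\Lambda$, which is of order $\sqrt r$ for polynomial decay. Also, for $1\le\ell\le r$, keeping only the terms with $k>\ell$ gives
$\beta(\sigma_{\ell+1})<\frac{r+1}{r+1-\ell}\sigma_{\ell+1}$.
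Hence (\ref{new1}) improves every bound that (\ref{OZ}) gives for an $r\times r$ cross.

For fast decay, $\Lambda$ is bounded and a factor of order $r$ remains. Our main result removes this loss. Define
\[
d=r+1-\Lambda=\sum_{k=1}^r\Big(1-\frac{\sigma_{r+1}^2}{\sigma_k^2}\Big)\in[0,r),
\qquad
\kappa_t=\frac{t+1}{t+1-d}\quad(t\ge r),
\]
and, for $x,y\ge1$,
\[
\Phi(x,y)=\begin{cases}\sqrt{x-1}+\sqrt{y-1}&\text{if }(x-1)(y-1)>1,\\ \sqrt{xy}&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{main}
Let $L$ and $K$ be obtained from $AA^*$ and $A^*A$, respectively, by raising every eigenvalue below $\sigma_{r+1}^2$ to $\sigma_{r+1}^2$. Suppose that $I$ is dominant for $L$ and $J$ is dominant for $K$, where $r\le\#(I)=p<m$ and $r\le\#(J)=q<n$. Then there is a core $G\in\F^{q\times p}$ of rank at most $r$ such that
\begin{equation}\label{new2}
\|A-CGR\|_C\le\Phi(\kappa_p,\kappa_q)\,\sigma_{r+1}.
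\end{equation}
In particular, for $p=q=r$,
\begin{equation}\label{new3}
\|A-CGR\|_C<\frac{2\sqrt r\,\sigma_{r+1}}{\sqrt{1+\sum_{k=1}^r\sigma_{r+1}^2/\sigma_k^2}}.
\end{equation}
\end{theorem}

To compare with Theorem~\ref{knownrect}, note that
\[
xy-\big(\sqrt{x-1}+\sqrt{y-1}\big)^2=\big(1-\sqrt{(x-1)(y-1)}\big)^2,
\]
so $\Phi(x,y)\le\sqrt{xy}$. Since $d<r$ and $\kappa_r=(r+1)/\Lambda$, the bound (\ref{new2}) is strictly smaller than both bounds of Theorem~\ref{knownrect}, with the same rank and the same numbers of rows and columns.

We also have $\Phi(x,y)\le2\sqrt{\max\{x,y\}}$, because $\min\{x,y\}\le2$ in the second case of the definition. Thus part (a) below shows that (\ref{new2}) and (\ref{new3}) cannot be improved by more than a factor $4$.

\begin{theorem}\label{sharp}
Let $\sigma_1\ge\dots\ge\sigma_{r+1}>0$ be given.
\begin{enumerate}
\item[(a)] For all $p,q\ge r$, there is a real matrix $A$ with these leading singular values such that
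\[
\|A-CGR\|_C\ge\tfrac12\sqrt{\max\{\kappa_p,\kappa_q\}}\;\sigma_{r+1}
\]
for every choice of $p$ rows, $q$ columns and core $G$.
\item[(b)] Let $\lambda$ be either $\sigma_{r+1}$ or a minimizer of $\beta$. There are a complex matrix with these singular values and sets $I,J$ as in Theorem~\ref{tik} for which (\ref{new1}) is an equality.
\end{enumerate}
\end{theorem}

For computation, it matters that the hypotheses may be relaxed.

\begin{theorem}\label{approx}
If $I$ and $J$ are only $\gamma$-dominant, then (\ref{new1}) holds with $\gamma\beta(\lambda)$ in place of $\beta(\lambda)$, and (\ref{new2}) holds with $\Phi(\gamma\kappa_p,\gamma\kappa_q)$ in place of $\Phi(\kappa_p,\kappa_q)$.
\end{theorem}

The idea that a regularized core can make the row and column errors add rather than multiply goes back to Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ97}. Their estimates are in the spectral norm, depend on $m$ and $n$, and involve no singular value other than $\sigma_{r+1}$. In the Frobenius norm, the core $C^+AR^+$ has the same effect by orthogonality (cf.\ \cite{CK20}). We obtain it in the Chebyshev norm by applying a matrix completion theorem in inner products adapted to $I$ and $J$.

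The upper bounds are proved in the next section. Section~\ref{alg} explains how to find $I$ and $J$, and Section~\ref{examples} contains the proof of Theorem~\ref{sharp}.

\section{Proof of Theorems~\ref{tik}, \ref{main} and \ref{approx}}

We work with $\gamma$-dominant sets throughout, so that Theorem~\ref{approx} is proved together with the other two. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\succeq$ is the positive semidefinite order.

For a positive definite $K$, let $K/J=K-K_{:,J}K_{J,J}^{-1}K_{J,:}$. This is the Schur complement of $K_{J,J}$, padded with zero rows and columns. Completing the square gives
\begin{equation}\label{schur}
w^*(K/J)w=\min\{y^*Ky:\ y_j=w_j\text{ for all }j\notin J\}.
\end{equation}
We begin with the trace argument of \cite[Theorem 3]{HH23}.

\begin{lemma}\label{trace}
Let $K$ have eigenvalues $\mu_1\ge\dots\ge\mu_n>0$, and let $J$ be $\gamma$-dominant for $K$ with $\#(J)=q<n$. Then, for every $j$,
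\[
(K/J)_{jj}\le\gamma(q+1)\Big(\sum_{k=1}^{q+1}\mu_k^{-1}\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
We may assume $j\notin J$. Let $M$ be the principal submatrix of $K$ on $J\cup\{j\}$, so that $(K/J)_{jj}=\det M/\det K_{J,J}$. By Cramer's rule and dominance, each diagonal entry of $M^{-1}$ is at most $\gamma/(K/J)_{jj}$. By Cauchy interlacing, $\tr M^{-1}\ge\sum_{k=1}^{q+1}\mu_k^{-1}$. The two inequalities give the claim.
\end{proof}

The next lemma takes the place of the determinant formula for the residual of the classic cross approximation.

\begin{lemma}\label{ridge}
Let $\mathcal E=\begin{bmatrix}B&c\\ b^*&a\end{bmatrix}$, where $a$ is a scalar. Put $M=\Id+B^*B$, $G=M^{-1}B^*$ and
\[
\delta=a-b^*Gc,\qquad u=1+b^*M^{-1}b,\qquad v=1+c^*(\Id+BB^*)^{-1}c .
\]
Then, with both minima taken over vectors whose last coordinate is $1$,
\[
\min_y\big(\|y\|^2+\|\mathcal Ey\|^2\big)=v+\frac{|\delta|^2}{u},\qquad
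\min_y\big(\|y\|^2+\|\mathcal E^*y\|^2\big)=u+\frac{|\delta|^2}{v}.
\]
At the unique minimizer of the first problem, the last coordinate of $\mathcal Ey$ is $\delta/u$.
\end{lemma}

\begin{proof}
Write $y=(-x,1)$ with $x=Gc+\eta$. Since $\Id-BG=(\Id+BB^*)^{-1}$, we have
\[
\|y\|^2+\|\mathcal Ey\|^2=1+\|x\|^2+\|c-Bx\|^2+|a-b^*x|^2=v+\eta^*M\eta+|\delta-b^*\eta|^2 .
\]
By the Cauchy--Schwarz inequality,
\[
|\delta|^2=|(\delta-b^*\eta)+b^*\eta|^2\le u\,\big(|\delta-b^*\eta|^2+\eta^*M\eta\big).
\]
Equality holds for $\eta=(\delta/u)M^{-1}b$, and then $a-b^*x=\delta-b^*\eta=\delta/u$. The minimizer is unique by strict convexity. Finally, $G^*=(\Id+BB^*)^{-1}B$, so passing to $\mathcal E^*$ conjugates $\delta$ and interchanges $u$ and $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tik}]
After replacing $A$ by $A/\lambda$, we may assume $\lambda=1$. Put $B=A_{I,J}$, $E=A-CG_1R$ and $\rho=\gamma\beta(1)$. Note that $\rho\ge1/2$. By Lemma~\ref{trace}, all diagonal entries of $(A^*A+\Id)/J$ and $(AA^*+\Id)/I$ are at most $2\rho$.

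First let $i\notin I$ and $j\notin J$. Apply Lemma~\ref{ridge} with $c=A_{I,j}$, $b^*=A_{i,J}$ and $a=A_{ij}$, so that $\delta=E_{ij}$. By (\ref{schur}), some $y$ supported on $J\cup\{j\}$ satisfies $y_j=1$ and $\|y\|^2+\|Ay\|^2\le2\rho$. Deleting the rows outside $I\cup\{i\}$ does not increase $\|Ay\|$. Together with the same argument for $A^*$, this gives
\begin{equation}\label{two}
v+\frac{|\delta|^2}{u}\le2\rho,\qquad u+\frac{|\delta|^2}{v}\le2\rho .
\end{equation}
Adding the two inequalities, we get
\[
4\rho\ge\Big(u+\frac{|\delta|^2}{u}\Big)+\Big(v+\frac{|\delta|^2}{v}\Big)\ge4|\delta| .
\]

It remains to bound the entries on the cross. For $j\notin J$ we have $E_{I,j}=(\Id+BB^*)^{-1}c$. By (\ref{two}), with any $i\notin I$,
\[
\|E_{I,j}\|^2\le v-1\le2\rho-1\le\rho^2 .
\]
The rows $E_{i,J}$ with $i\notin I$ are treated in the same way. The block $E_{I,J}=(\Id+BB^*)^{-1}B$ has norm at most $1/2\le\rho$. Hence $\|E\|_C\le\rho$.

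The last assertion of the theorem follows from $2\sigma_{r+1}^2/(\sigma_{r+1}^2+\sigma_k^2)\ge\sigma_{r+1}^2/\sigma_k^2$ for $k\le r+1$.
\end{proof}

\begin{remark}
At the cost of a factor $2$ in (\ref{new1}), one may instead choose $A_{I,J}$ to maximize $D(B)=\det(\Id+\lambda^{-2}B^*B)$ among all $r\times r$ submatrices $B$.

To see this, take $\lambda=1$ and let $\mathcal E$ be as in the proof above. Appending the row $b^*$ to $B$ multiplies $D$ by $u$. By Lemma~\ref{ridge}, appending the last column then multiplies it by $v+|\delta|^2/u$. Thus $D(\mathcal E)=(uv+|\delta|^2)D(B)$. On the other hand, by Lemma~\ref{trace} and interlacing, we can delete first a column and then a row of $\mathcal E$ so that $D$ is divided by at most $2\beta(1)$ each time. Maximality gives $uv+|\delta|^2\le4\beta(1)^2$. This bounds $|\delta|$, $\sqrt{u-1}$ and $\sqrt{v-1}$ by $2\beta(1)$, as required.
\end{remark}

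For Theorem~\ref{main} we need a version of Parrott's theorem \cite{P78,DKW82} which also controls the rank. Results of this kind are known, see \cite{SR12}. We include a proof because it constructs the core.

\begin{lemma}\label{parrott}
Let $H=\begin{bmatrix}S&A\\ A^*&T\end{bmatrix}$ be Hermitian with at most $r$ negative eigenvalues. Suppose that its quadratic form is positive definite on $\ker C^*\oplus\F^n$ and on $\F^m\oplus\ker R$. Then there is a matrix $G$ of rank at most $r$ with
\[
\begin{bmatrix}S&A-CGR\\ (A-CGR)^*&T\end{bmatrix}\succeq0 .
\]
\end{lemma}

\begin{proof}
Let the columns of $U$ and $V$ be orthonormal bases of the ranges of $C$ and $R^*$. The form is positive definite on $\mathcal N=\ker C^*\oplus\ker R$, and the columns of $\diag(U,V)$ are a basis of $\mathcal N^\perp$. In this basis, write the Schur complement of the $\mathcal N$-block of $H$ as
\[
H_1=\begin{bmatrix}S_1&\Gamma\\ \Gamma^*&T_1\end{bmatrix}.
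\]
The matrix $S_1$ is the Schur complement of the $\mathcal N$-block in the restriction of the form to $\F^m\oplus\ker R$. Hence $S_1$ is positive definite, and likewise so is $T_1$. Therefore $H_1$ is congruent to
\[
\begin{bmatrix}\Id&Z\\ Z^*&\Id\end{bmatrix},\qquad Z=S_1^{-1/2}\,\Gamma\, T_1^{-1/2}.
\]
Since $H_1$ and $H$ have equally many negative eigenvalues, at most $r$ singular values of $Z$ exceed $1$. Let $Z'$ be the part of the SVD of $Z$ belonging to these singular values. Then $\rank Z'\le r$ and $\|Z-Z'\|\le1$.

Put $W=S_1^{1/2}Z'T_1^{1/2}$. Subtracting $UWV^*$ from $A$ changes only the $\mathcal N^\perp\times\mathcal N^\perp$ block of $H$, and it replaces $Z$ by $Z-Z'$. The new Schur complement is positive semidefinite, and hence so is the new $H$. Finally, $G=C^+UWV^*R^+$ has rank at most $r$ and satisfies $CGR=UWV^*$.
\end{proof}

Each entry of the off-diagonal block of a positive semidefinite matrix is bounded by the geometric mean of two diagonal entries. Our task is therefore to find admissible $S$ and $T$ with small diagonals.

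\begin{proof}[Proof of Theorem~\ref{main}]
Scale $A$ so that $\sigma_{r+1}=1$. Then $K\succeq A^*A$ and $K\succeq\Id$. The eigenvalues of $K$ are $\sigma_1^2,\dots,\sigma_r^2,1,\dots,1$, and the reciprocals of the first $q+1$ of them sum to $q+1-d$.

Let $P_I$ and $P_J$ be the coordinate projections onto $I$ and $J$, and put
\[
\widehat L=L/I+P_I,\qquad \widehat K=K/J+P_J .
\]
By (\ref{schur}), $K/J\succeq\Id-P_J$. Using Lemma~\ref{trace} and $\kappa_q\ge1$, and arguing in the same way for $L$, we obtain
\begin{equation}\label{hat}
\widehat L\succeq\Id,\qquad \widehat K\succeq\Id,\qquad \widehat L_{ii}\le\gamma\kappa_p,\qquad \widehat K_{jj}\le\gamma\kappa_q
\end{equation}
for all $i$ and $j$.

Let $z\in\ker C^*$ and $w\in\F^n$, and let $y$ attain the minimum in (\ref{schur}). Since $A(w-y)$ lies in the range of $C$, we have $z^*Aw=z^*Ay$. Moreover, $\|Ay\|^2\le y^*Ky\le w^*\widehat Kw$. Hence
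\begin{equation}\label{cross}
|z^*Aw|\le\|z\|\,(w^*\widehat Kw)^{1/2}.
\end{equation}

Now fix $\tau>1$ and define
\[
S=\tau\Id+\frac{\widehat L-\Id}{\tau},\qquad T=\tau\Id+\frac{\widehat K-\Id}{\tau}.
\]
We check the hypotheses of Lemma~\ref{parrott}. By (\ref{hat}), $S\succeq\tau\Id$ and $T\succeq\tau\Id$, so
\[
H\succeq\begin{bmatrix}\tau\Id&A\\ A^*&\tau\Id\end{bmatrix}.
\]
The eigenvalues of the right-hand side are $\tau\pm\sigma_k$ and possibly $\tau$. Thus $H$ has at most $r$ negative eigenvalues. For $z\in\ker C^*$ and any $w$, (\ref{cross}) gives
\[
z^*Sz+2\operatorname{Re}z^*Aw+w^*Tw\ \ge\ \frac1\tau\Big(\tau\|z\|-(w^*\widehat Kw)^{1/2}\Big)^2+\Big(\tau-\frac1\tau\Big)\|w\|^2 .
\]
This is positive unless $z=0$ and $w=0$. The same argument for $A^*$ shows that the form is positive definite on $\F^m\oplus\ker R$.

Let $G$ be the core given by Lemma~\ref{parrott}, and put $a=\gamma\kappa_p-1$ and $b=\gamma\kappa_q-1$. Since the $2\times2$ principal minors of a positive semidefinite matrix are nonnegative,
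\begin{equation}\label{tau}
|(A-CGR)_{ij}|^2\le S_{ii}T_{jj}\le\Big(\tau+\frac a\tau\Big)\Big(\tau+\frac b\tau\Big)
\end{equation}
for all $i$ and $j$. If $ab>1$, take $\tau=(ab)^{1/4}$. The right-hand side then equals $(\sqrt a+\sqrt b)^2$. If $ab\le1$, let $\tau\downarrow1$, so that it tends to $(1+a)(1+b)$. This limiting bound is achieved by some core, because the set
\[
\{CGR:\rank G\le r\}=\{UWV^*:\rank W\le r\}
\]
is closed. In both cases the error is at most $\Phi(\gamma\kappa_p,\gamma\kappa_q)$. This proves (\ref{new2}) and completes the proof of Theorem~\ref{approx}.

Finally, let $\gamma=1$, $p=q=r$ and $\kappa=(r+1)/\Lambda$. If $\kappa\ge2$, then $\Phi(\kappa,\kappa)^2=4(\kappa-1)<4r/\Lambda$, because $\Lambda>1$. If $\kappa<2$, then $\Phi(\kappa,\kappa)^2=\kappa^2<2\kappa\le4r/\Lambda$. This proves (\ref{new3}).
\end{proof}

We close this section with the two kinds of decay considered in \cite{ALS}.

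\begin{corollary}
Let $s>0$, and suppose that $\sigma_k\le k^{-s}$ for all $k$. With $\lambda=(r+1)^{-s}$, the approximation in Theorem~\ref{tik} satisfies
\[
\|A-CG_\lambda R\|_C\le(2s+1)(r+1)^{-s}.
\]
\end{corollary}

\begin{proof}
For $k\le r+1$ we have $2\lambda/(\lambda^2+\sigma_k^2)\ge\lambda k^{2s}$. Now use $\sum_{k=1}^{r+1}k^{2s}\ge(r+1)^{2s+1}/(2s+1)$.
\end{proof}

For $s=1$ this bound is $3/(r+1)$, the square of the one derived from (\ref{old}) in \cite{ALS}. The order $r^{-s}$ can also be reached by the methods of \cite{OZ18,G26}. The order in the next corollary does not follow from the estimates of those papers recalled above.

\begin{corollary}
Let $\alpha>1$, and suppose that $\sigma_k\le\alpha^{-k}$ for all $k$. Then there are $r$ rows, $r$ columns and a core with
\[
\|A-CGR\|_C\le2\sqrt r\,\alpha^{-(r+1)} .
\]
For each $r$, there is such a matrix for which every approximation from $r$ rows and $r$ columns has error at least $\frac12\sqrt{(1-\alpha^{-2})(r+1)}\,\alpha^{-(r+1)}$.
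\end{corollary}

\begin{proof}
The upper bound follows from (\ref{new3}). For the lower bound, apply Theorem~\ref{sharp}(a) with $p=q=r$ and $\sigma_k=\alpha^{-k}$, so that $\Lambda\le(1-\alpha^{-2})^{-1}$. The matrix constructed in its proof has rank $r+1$, so the decay condition holds for all $k$.
\end{proof}

\section{A greedy algorithm for dominant index sets}\label{alg}

Theorem~\ref{approx} lets us use a standard greedy exchange method, as in \cite{GE96,GOSTZ}, on the regularized Gram matrices. By Cramer's rule and block inversion, exchanging $l\in J$ for $j\notin J$ multiplies $\det K_{J,J}$ by
\[
g_{lj}=\big|(K_{J,J}^{-1}K_{J,j})_l\big|^2+(K_{J,J}^{-1})_{ll}\,(K/J)_{jj}.
\]

\begin{algorithm}[H]
\caption{Greedy Dominant Set Algorithm}\label{greedy}
\begin{algorithmic}[1]
\REQUIRE positive definite $n\times n$ matrix $K$, size $q<n$, parameter $\gamma>1$
\ENSURE a $\gamma$-dominant set $J$ with $\#(J)=q$
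\STATE Start from $J=\emptyset$, for which $K/J=K$.
\WHILE{$\#(J)<q$}
\STATE Add to $J$ an index $j$ maximizing $(K/J)_{jj}$.
\ENDWHILE
\WHILE{$g_{lj}>\gamma$ for some $l\in J$ and $j\notin J$}
\STATE Exchange $l$ for $j$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Algorithm~\ref{greedy} returns a $\gamma$-dominant set after at most $2\log(q!)/\log\gamma$ exchanges. The first loop and each exchange cost $O(nq^2)$ arithmetic operations.
\end{theorem}

\begin{proof}
The first loop is the greedy volume algorithm for the columns of $K^{1/2}$. By \cite{CI09}, the $q$ columns it selects span at least $1/q!$ times the largest possible volume. Hence $\det K_{J,J}$ is within a factor $(q!)^2$ of its maximum when the second loop starts. Each exchange multiplies it by more than $\gamma$, which gives the count. The first loop consists of $q$ steps of pivoted Cholesky factorization. All $g_{lj}$ are obtained from $K_{J,J}^{-1}$, $K_{J,J}^{-1}K_{J,:}$ and the diagonal of $K/J$, at a cost of $O(nq^2)$.
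\end{proof}

The core $G_\lambda$ then costs $O(r^3)$ operations. The core of Theorem~\ref{main} is given by the proof of Lemma~\ref{parrott}, which uses a fixed number of products and factorizations of matrices of order at most $m+n$. When $ab\le1$ in (\ref{tau}), one may use any $\tau>1$ and lose at most a factor $\tau$. Note that forming the Gram matrices requires all entries of $A$.

\section{Examples and sharpness}\label{examples}

In this section we first explain why the classic construction had to be changed. We then prove Theorem~\ref{sharp}.

\subsection{Limits of the classic cross approximation}\label{classic}

Let $A$ be nonsingular of order $r+1$. The right-hand side of (\ref{old}) is then $(r+1)/\|A^{-1}\|_F$. If $I$ omits $i$ and $J$ omits $j$, the volume of $A_{I,J}$ is $|\det A|\,|(A^{-1})_{ji}|$. When this is nonzero, the error of $CA_{I,J}^{-1}R$ is $1/|(A^{-1})_{ji}|$.

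Let $B_t$ be the $t\times t$ matrix with entries $1$ on and above the diagonal and $-1$ below it. Its determinant is $2^{t-1}$. For $A=B_{r+1}^{-1}$, both sides of (\ref{old}) equal $1$ for every choice of $I$ and $J$. An example of the same kind appears in \cite[Theorem 3]{U26}. So no selection rule improves (\ref{old}) for this matrix if the core is $A_{I,J}^{-1}$. In contrast, (\ref{new3}) gives an error below $2\sqrt r/(r+1)$.

Next take $A=\diag(1+\epsilon,B_r)^{-1}$ with $\epsilon>0$. The maximal volume submatrix omits the first row and the first column. The first row of $C$ is then zero, so the error is at least $1/(1+\epsilon)$ for every core. The right-hand side of (\ref{old}) is less than $1+1/r$. Hence changing the core alone does not give an essential improvement either.

\subsection{A lower bound for all rows, columns and cores}

\begin{proof}[Proof of Theorem~\ref{sharp}(a)]
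By transposition we may assume $q\le p$, so that $\kappa_q\ge\kappa_p$. Let $N=q+1$, and put $\sigma_k=\sigma_{r+1}$ for $r+1<k\le N$. Scale the given numbers so that $\sum_{k=1}^N\sigma_k^{-2}=N$. This is equivalent to $\kappa_q\sigma_{r+1}^2=1$, so we must prove the lower bound $1/2$.

Let $b_k=\lfloor\sigma_k^{-2}\rfloor$. Since $\sum_kb_k\le N$, there are disjoint, possibly empty, sets $\Omega_1,\dots,\Omega_N\subset\{1,\dots,N\}$ with $\#(\Omega_k)=b_k$. Let $M$ be the $N\times N$ matrix whose $k$th column is the indicator vector of $\Omega_k$, and put $B=[\,\Id\ \ M\,]$. Every row of $B$ has $\ell^1$ norm at most $2$. As $M^\top M=\diag(b_k)$, there is an orthogonal matrix $Q$ with
\[
BB^\top=\Id+MM^\top=Q\diag(1+b_k)Q^\top .
\]
Since $1+b_k\ge\sigma_k^{-2}$, we may define
\[
A=\begin{bmatrix}B^\top(BB^\top)^{-1}\\[3pt] \diag\Big(\sqrt{\sigma_k^2-(1+b_k)^{-1}}\Big)\,Q^\top\end{bmatrix}.
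\]
We append zero rows if necessary, so that $m>p$. Then $A^\top A=Q\diag(\sigma_k^2)Q^\top$, and $A$ has the required singular values.

Any set $J$ of $q$ columns omits one index $j$. Let $z^\top$ be the $j$th row of $B$, padded with zeros. Then $z^\top A=e_j^\top$, and so $z^\top C=0$. For every $I$ and $G$, it follows that
\[
1=z^\top(A-CGR)e_j\le\|z\|_1\,\|A-CGR\|_C\le2\,\|A-CGR\|_C .\qedhere
\]
\end{proof}

\begin{remark}
Let $c_r$ be the smallest constant such that every matrix has an approximation from $r$ rows and $r$ columns with error at most $c_r\sigma_{r+1}$. Then
\begin{equation}\label{cr}
\sqrt{r+1}\le c_r\le2\sqrt r .
\end{equation}
The upper bound follows from (\ref{new3}). For the lower bound, let $B=[\,\epsilon\Id\ \ \mathbf 1\,]$ have $r+1$ rows, where $\mathbf 1$ is the column of ones, and let $A=B^\top(BB^\top)^{-1}$. Then $\sigma_{r+1}=(r+1+\epsilon^2)^{-1/2}$. The argument above shows that every error is at least $1/(1+\epsilon)$. Now let $\epsilon\to0$.
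\end{remark}

\subsection{Equality for the regularized inverse}

\begin{proof}[Proof of Theorem~\ref{sharp}(b)]
Scale so that $\lambda=1$. Put $N=r+1$, $\beta=\beta(1)$ and
\[
a_k=\frac{\sigma_k}{1+\sigma_k^2}\le\frac12,\qquad t=\sum_{k=1}^N\frac1{1+\sigma_k^2}=\frac N{2\beta}.
\]
We claim that $\frac12\le t\le\sum_ka_k$. This is clear if $\sigma_{r+1}=1$. If $\lambda=1$ minimizes $\beta$, differentiation gives $\sum_k(\sigma_k^2-1)/(1+\sigma_k^2)^2=0$. Hence $\sigma_{r+1}\le1$ and $t\ge\frac12$. Subtracting this vanishing sum, we also get
\[
\sum_ka_k-t=\sum_k\frac{\sigma_k(\sigma_k-1)^2}{(1+\sigma_k^2)^2}\ge0,
\]
which proves the claim. Choosing signs one at a time, we can make $|\sum_k\pm a_k|\le\frac12$. By continuity on the torus, there are complex numbers $\omega_k$ of modulus $1$ with $|\sum_k\omega_ka_k|=t$.

Let $F$ be the unitary Fourier matrix of order $N$, and put $A=F\diag(\omega_k\sigma_k)F^*$. The inverse of $K=A^*A+\Id=AA^*+\Id$ has constant diagonal $t/N=1/(2\beta)$. Thus all principal minors of $K$ of order $r$ are equal, and $I=J=\{1,\dots,r\}$ is dominant.

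Apply Lemma~\ref{ridge} with $\mathcal E=A$. Both minima equal $1/(K^{-1})_{NN}=2\beta$, and the minimizer is $y=2\beta K^{-1}e_N$. Therefore
\[
\frac{|\delta|}{u}=2\beta\,|(AK^{-1})_{NN}|=\frac{2\beta}N\Big|\sum_k\omega_ka_k\Big|=1 .
\]
The two minima now read $v+u=2\beta=u+u^2/v$, which gives $u=v=\beta$. Hence the entry $\delta$ of the residual has modulus $\beta$.
\end{proof}

\section{Conclusion and future research}

We have determined, within a factor $4$, the worst-case Chebyshev error of rank $r$ approximation from $p$ rows and $q$ columns as a function of $\sigma_1,\dots,\sigma_{r+1}$. For $p=q=r$, the factor $r+1$ in (\ref{old}) drops to $2\sqrt r$. A regularized inverse of the intersection already removes the square root from the denominator of (\ref{old}).

Several questions remain open. The first is the value of $c_r$ within the range (\ref{cr}). The second is whether an error of order $\sqrt r\,\sigma_{r+1}$ can be reached with a core computed from few entries outside the cross. The third is whether similar gains hold for the Hilbert numbers of \cite{U26} and for cross approximation of tensors.

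\end{document}
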